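# The Self-Adaptive Step Can Disable the Line Search of the Hybrid CQ Algorithm: Slowdown and Resonance in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid CQ algorithm of Suantai, Kesornprom and Cholamjiak follows each line-search step with a self-adaptive gradient step, governed by a factor $\beta\in(0,4)$. We ask what this step does to the next line search. We consider noiseless recovery of a signal in $\mathbb R^N$ from $M=o(N)$ Gaussian measurements, with fixed parameters, negligible damping and a starting point in the constraint set. The projections onto this convex set are exact, and its tangent cone at the signal has Gaussian width $\omega$. If $1+\omega=o(M/\sqrt N)$, the line search alone reaches relative error $\varepsilon$ in $\Theta(\sqrt{N/M}\ln(1/\varepsilon))$ iterations, whereas the hybrid algorithm with $\beta\ge2/3$ needs $\Theta((N/M)\ln(1/\varepsilon))$. If $1+\omega=o(M^{3/2}/N)$, we find a sharp resonance condition, which can hold only for $\beta<2/3$. When it holds, the count drops to $\Theta(\ln(1/\varepsilon))$, and when it fails strictly, the algorithm is slow. For the $\ell_1$ ball and nonresonant parameters, the slowdown persists up to a logarithmic factor whenever the sparsity $m$ satisfies $m\ln(eN/m)=o(M)$. A planar example gives the same quadratic loss for the original algorithm with half-space relaxations.

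**Keywords:** split feasibility problem; CQ algorithm; line search; Polyak step; compressed sensing; Gaussian width

## 1. Introduction

Let $C$ and $Q$ be nonempty closed convex subsets of two real Hilbert spaces, and let $A$ be a bounded linear operator between them. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point

$$x^*\in C\quad\text{with}\quad Ax^*\in Q. \tag{1}$$

Byrne's CQ algorithm [2] is the projected gradient method for $f(x)=\frac12\|(I-P_Q)Ax\|^2$, with steps below $2/\|A\|^2$. Yang [3] replaced $C$ and $Q$ by half-spaces $C_n\supset C$ and $Q_n\supset Q$. We write $f_n$ for the function $f$ built from $Q_n$. The choice $C_n=C$, $Q_n=Q$ gives the versions with exact projections.

Two devices avoid computing $\|A\|$. One is the Polyak-type step of López et al. [4]. The other is a line search going back to Khobotov [5]. Given $\sigma>0$ and $\rho,\mu\in(0,1)$, it sets

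$$y_n=P_{C_n}(x_n-\alpha_n\nabla f_n(x_n)), \tag{2}$$

where $\alpha_n$ is the largest element of the grid $\{\sigma\rho^j:j\ge0\}$ that passes the test

$$\alpha_n\|\nabla f_n(x_n)-\nabla f_n(y_n)\|\le\mu\|x_n-y_n\|. \tag{3}$$

We compare four ways of completing the iteration.

**Algorithm 1** (Qu and Xiu [6]). *Set $x_{n+1}=P_{C_n}(x_n-\alpha_n\nabla f_n(y_n))$.*

**Algorithm 2** (the hybrid algorithm of Suantai, Kesornprom and Cholamjiak [7]). *With $\mu<1/2$, $\beta_n\in(0,4)$ and damping $\theta_n\in(0,1)$, set*

$$x_{n+1}=y_n-\tau_n\nabla f_n(y_n),\qquad \tau_n=\frac{\beta_nf_n(y_n)}{\|\nabla f_n(y_n)\|^2+\theta_n}. \tag{4}$$

**Algorithm 3** (the line search alone; see [8]). *Set $x_{n+1}=y_n$.*

**Algorithm 4** (the projected hybrid). *Set $x_{n+1}=P_{C_n}(y_n-\tau_n\nabla f_n(y_n))$, with $\tau_n$ as in (4).*

In [7], Algorithm 2 is shown to converge weakly, and it outperforms Algorithm 1 in compressed sensing experiments. The step (4) never increases the distance to a solution, so it seems harmless at worst. However, it also moves the point at which the next line search is run. **What does the self-adaptive step do to the line search?**

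The closest earlier work is that of Oymak, Recht and Soltanolkotabi [9] on projected gradient methods with fixed steps and $M\times N$ Gaussian matrices. Given enough measurements, they obtain a dimension-free contraction for one long step size (see also [10]). For steps of order $1/\|A\|^2$ they obtain a contraction factor $1-O(M/N)$, together with a local lower bound. Qiao and Maros [11] observed that the Polyak step is itself too short in high-dimensional sparse estimation. In the opposite direction, Davis, Drusvyatskiy and Jiang [12] showed that Polyak steps placed between ordinary steps accelerate certain degenerate unconstrained problems. To our knowledge, neither the dimension dependence of the test (3) nor its interaction with the step (4) has been determined.

We determine both for noiseless Gaussian measurements and exact projections, under the assumptions in Section 3. Normalize $A$ to have entries of variance $1/M$, and let $\eta=\sqrt{M/N}\to0$. When the tangent cone of $C$ at the signal is narrow enough, the outcome is as follows. From a point of $C$, the test (3) accepts steps up to about $\mu\eta$. After the step (4) with $\beta_n\equiv\beta$, the accepted steps are asymptotically

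$$\alpha\le\mu\eta^2\qquad\text{or}\qquad\Big(\frac{\alpha-\alpha^*}{\eta}\Big)^2+(\alpha^*)^2\le\mu^2,\quad\text{where }\alpha^*=\frac{\beta}{2-\beta}. \tag{5}$$

The second set is absent when $\beta>2\mu/(1+\mu)$. Thus the self-adaptive step moves the interval of long steps away from the origin and shrinks it. If the grid misses this interval, the line search falls back to steps of order $1/\|A\|^2$, and the dimension factor in the iteration count is squared. If the grid meets its interior, the dimension factor disappears.

## 2. Preliminaries

We consider a sequence of problems indexed by $N$. The closed convex set $C\subset\mathbb R^N$ and the signal $x^*\in C$ are deterministic, and $C\ne\{x^*\}$. The $M\times N$ matrix $A$ has independent $\mathcal N(0,1/M)$ entries, and $Q=\{Ax^*\}$. Until Section 5 we take $C_n=C$ and $Q_n=Q$, so that

$$f(x)=\tfrac12\|A(x-x^*)\|^2,\qquad\nabla f(x)=H(x-x^*),\qquad H=A^*A.$$

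Let $K$ be the closed convex cone generated by $C-x^*$. For a standard Gaussian vector $g$, put

$$\omega=\mathbb E\sup_{v\in K,\ \|v\|=1}\langle g,v\rangle,\qquad \delta=\frac{1+\omega}{\sqrt M},\qquad\eta=\sqrt{\frac MN},\qquad W=\frac{\eta^2AA^*-I}{\eta}.$$

Let $\Pi$ be the projection onto $C-x^*$. It takes values in $K$, fixes $0$, and satisfies

$$\|\Pi p-\Pi q\|^2\le\langle p-q,\Pi p-\Pi q\rangle. \tag{6}$$

**Lemma 1.** *Suppose that $\eta\to0$, $\bar\delta\to0$ and $\bar\delta/\delta\to\infty$. With probability tending to one, $\|W\|\le3$ and there is $\nu\in[0,9\eta]$ such that, for all $u,v\in K$:*

*(i) $|\langle Au,Av\rangle-\langle u,v\rangle|\le\bar\delta\|u\|\|v\|$;*

*(ii) $|\langle Au,WAv\rangle-\nu\langle u,v\rangle|\le\bar\delta\|u\|\|v\|$;*

*(iii) $\|WAv\|=(1+o(1))\|v\|$, uniformly in $v$;*

*(iv) $\big|\|A(u-v)\|-\|u-v\|\big|\le\bar\delta(\|u\|+\|v\|)$.*

**Proof.** Note that $M\to\infty$. With probability tending to one, the singular values of $A$ lie within $5/4$ of $1/\eta$ [13, Section 7.3]. This gives $\|W\|\le3$.

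The matrix deviation inequality [13, Theorem 9.1.1] states that, for a bounded set $T$,

$$\mathbb E\sup_{z\in T}\big|\|Az\|-\|z\|\big|=O\Big(M^{-1/2}\,\mathbb E\sup_{z\in T}|\langle g,z\rangle|\Big).$$

For $T=\{u-v:u,v\in K,\ \|u\|,\|v\|\le1\}$, the right side is $O(\delta)$. Markov's inequality gives (iv).

For (i)–(iii) we use the argument of Schechtman [14]. Let $U$ be a Haar orthogonal matrix, and let $F\le\ell\|\cdot\|$ be a seminorm. Fix unit vectors $u,v$. Given $U(u+v)$, the vector $U(u-v)$ is uniform on a sphere of radius $\|u-v\|$, and $F(Uu)-F(Uv)$ is an odd $\ell$-Lipschitz function of it. This difference is therefore subgaussian with constant $O(\ell\|u-v\|/\sqrt N)$. Talagrand's comparison inequality [13, Section 8.6] bounds the expected oscillation of such a process by that constant's scale $\ell/\sqrt N$ times the Gaussian width. Adding concentration at one fixed unit vector, we get

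$$\mathbb E\sup_{v\in K,\ \|v\|=1}|F(Uv)-\bar F|=O\Big(\frac{\ell(1+\omega)}{\sqrt N}\Big),\qquad\bar F^2=\mathbb EF(Uv)^2. \tag{7}$$

The matrix $AU$ has the same law as $A$ and yields the same $W$. Condition on $A$, with $\|W\|\le3$, and apply (7) to $F(v)=\|B^{1/2}Av\|$ for $B=I$, $W+3I$ and $W^2$. Here $\ell=O(1/\eta)$, so the right side of (7) is $O(\delta)$. Also,

$$\bar F^2=\frac{\operatorname{tr}(A^*BA)}N=\frac{\operatorname{tr}(B(I+\eta W))}M.$$

The variable $\operatorname{tr}W$ has mean zero and variance $2$. Moreover, $\operatorname{tr}(W^2)/M\to1$ in probability, by the semicircle law [15] and the bound on $\|W\|$. With $\nu=\eta\operatorname{tr}(W^2)/M$, we obtain (iii) and the case $u=v$ of (i) and (ii). Since $u+v\in K$, polarization gives the general case. □

Each hypothesis on $\delta$ below has the form $\delta=o(\cdot)$, so we can choose a $\bar\delta$ that also satisfies it. In the proofs we write $\delta$ for this $\bar\delta$ and work on the event of Lemma 1. All $O$ and $o$ terms are uniform in the points and iteration indices considered. Since $\|W\|\le3$,

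$$\|A^*z\|=(1+O(\eta))\|z\|/\eta\qquad(z\in\mathbb R^M). \tag{8}$$

**Lemma 2.** *If $|\langle\xi,v\rangle|\le s\|v\|$ for all $v\in K$, then $\|\Pi(p+\xi)\|\le\|p\|+s$ and*

$$\|\Pi(p+\xi)-\Pi p\|^2\le s(2\|p\|+s).$$

**Proof.** Comparing $p+\xi$ with $0$ in (6) gives the first bound. Comparing it with $p$ bounds the squared distance by $\langle\xi,\Pi(p+\xi)\rangle-\langle\xi,\Pi p\rangle$, which gives the second. □

## 3. Main Results

We make the following assumptions.

(A1) $\eta\to0$ and $\delta\to0$.

(A2) The parameters $\rho\in(0,1)$, $\mu\in(0,1/2)$ and $\beta_n\equiv\beta\in(0,4)$ are fixed. The parameter $\sigma$ may depend on $N$. It is bounded away from zero, and it is bounded above if $\beta=2$.

(A3) We have $x_1\in C\setminus\{x^*\}$, $\varepsilon\in(0,1/2]$ and $0\le\theta_n\le\bar\theta\varepsilon^2\|x_1-x^*\|^2$ for a fixed $\bar\theta$. The tolerance $\varepsilon$ may depend on $N$.

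For fixed $\varepsilon$ and $\|x_1-x^*\|\ge1$, (A3) allows every choice $\theta_n\in(0,1)$. Using entries of variance one, as in [7], amounts to multiplying $\sigma$ by $M$ and dividing $\theta_n$ by $M^2$.

Let $n(\varepsilon)$ be the first $n$ with $\|y_n-x^*\|\le\varepsilon\|x_1-x^*\|$. Theorems 1–4 hold with probability tending to one, simultaneously for all admissible $x_1$.

We first analyze one trial step. Let $y\in C$, $e=y-x^*$, $r=\|e\|>0$ and $\gamma\in[0,3]$. For $\alpha>0$, define

$$x=y-\gamma\eta^2He,\qquad y'=P_C(x-\alpha\nabla f(x)),\qquad e'=y'-x^*,\qquad d=x-y'. \tag{9}$$

We say that $\alpha$ *passes* if $\alpha\|Hd\|\le\mu\|d\|$. The case $\gamma=0$ describes a line search started in $C$.

**Lemma 3.** *Assume (A1), let $\alpha=O(1)$, and put $\kappa=\gamma\eta^2+\alpha(1-\gamma-\gamma\eta\nu)$. Then*

$$Ad=A\big((1-\gamma)e-e'\big)-\gamma\eta WAe, \tag{10}$$

$$e'=\Pi\big((1-\kappa)e+\xi\big),\qquad|\langle\xi,v\rangle|\le O\big((\alpha+\gamma\eta^2)\delta\big)\,r\|v\|\quad(v\in K), \tag{11}$$

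$$\big\|e'-\Pi((1-\kappa)e)\big\|=O\Big(\sqrt{(\alpha+\gamma\eta^2)\delta}\Big)\,r. \tag{12}$$

**Proof.** We have $A(x-x^*)=(1-\gamma)Ae-\gamma\eta WAe$, which gives (10). It also gives $x-\alpha\nabla f(x)-x^*=(1-\kappa)e+\xi$, where

$$\xi=-\big(\gamma\eta^2+\alpha(1-\gamma)\big)(H-I)e+\alpha\gamma\eta\,(A^*WA-\nu I)e.$$

Lemma 1(i) and (ii) give (11), and Lemma 2 gives (12). □

Since $\Pi$ is monotone and fixes the segment $[0,e]$,

$$\langle\Pi((1-\kappa)e),e\rangle\ \begin{cases}\ge r^2,&\kappa\le0,\\ =(1-\kappa)r^2,&0\le\kappa\le1,\\ \le0,&\kappa\ge1.\end{cases} \tag{13}$$

The next lemma locates the steps that can pass, as described in (5).

**Lemma 4.** *Assume (A1). Let $\gamma=\gamma_0+o(\eta)$, where $\gamma_0\in[0,2)$ is fixed. If $\gamma_0<1$, put $\alpha^*=\gamma_0/(1-\gamma_0)$.*

*(i) If $\gamma_0\ne1$, every step that passes is $O(1)$.*

*(ii) Let $\alpha=O(1)$ pass. If $\gamma_0\ge1$, then $\alpha=o(1)$. If $\gamma_0<1$, then $\min\{\alpha,|\alpha-\alpha^*|\}=o(1)$.*

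*(iii) If $\gamma_0>0$ and $\alpha=o(1)$ passes, then $\alpha\le(\mu+o(1))\eta^2$.*

*(iv) Let $0<\gamma_0<1$ and $\alpha=\alpha^*+o(1)$. If $\delta=o(\eta)$, then $\alpha\|Hd\|\ge(\alpha^*-o(1))\|d\|$. If $\delta=o(\eta^2)$, then*

$$\frac{\alpha^2\|Hd\|^2}{\|d\|^2}=(1+o(1))\Big[\Big(\frac{\alpha-\alpha^*}\eta\Big)^2+(\alpha^*)^2\Big]. \tag{14}$$

**Proof.** (i) Put $h=x-x^*$. The projection inequality at $x^*$ reads $\alpha\langle Hh,h-d\rangle\le\langle d,h-d\rangle$. If $\alpha$ passes, it follows that

$$\alpha\|Ah\|^2\le(1+\mu)\|h\|\|d\|-\|d\|^2\le\|h\|^2.$$

It remains to note that $\|h\|=(1+o(1))r$ and $\|Ah\|=(|1-\gamma_0|+o(1))r$.

(ii) Suppose that $\alpha$ passes and is bounded away from zero. By (12), $\|e'\|$ and $\|d\|$ are $O(r)$. The test and (8) then give $\|Ad\|=O(\eta)r$. Expanding the square and using Lemma 1(i), we have

$$\|A((1-\gamma)e-e')\|^2=\|(1-\gamma)e-e'\|^2+O(\delta)r^2. \tag{15}$$

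So (10) gives $e'=(1-\gamma_0)e+o(r)$. By (12),

$$\langle\Pi((1-\kappa)e),e\rangle=(1-\gamma_0+o(1))r^2,\qquad\text{while}\qquad\kappa=\alpha(1-\gamma_0)+o(1).$$

If $\gamma_0\ge1$, then $\kappa\le o(1)$, which contradicts (13). If $\gamma_0<1$, then (13) forces $\kappa=\gamma_0+o(1)$, that is, $\alpha=\alpha^*+o(1)$.

(iii) We have $\|\Pi((1-\kappa)e)-e\|\le|\kappa|r=O(\alpha+\eta^2)r$. Hence (12) gives $\|e'-e\|=o(\sqrt\alpha+\eta)r$. By (10) and (15),

$$\|Ad\|=(\gamma_0+o(1))r.$$

Since $d=e-e'-\gamma\eta^2He$, (8) gives

$$\|d\|\le(\gamma_0+o(1))\eta r+o(\sqrt\alpha)r.$$

With $a=\alpha/\eta^2$, the test now yields $a\le\mu+o(1)+o(\sqrt a)$. Thus $a\le\mu+o(1)$.

(iv) Here

$$\kappa=\gamma+(\alpha-\alpha^*)(1-\gamma_0)+o(\eta)\in(0,1).$$

By (12), $e'=(1-\kappa)e+O(\sqrt\delta)r$, so $\|d\|=(\gamma_0+o(1))r$.

Suppose that $\delta=o(\eta)$. By (10) and Lemma 1(ii) and (iii),

$$-\langle Ad,WAe\rangle=\gamma\eta\|WAe\|^2-\nu\langle(1-\gamma)e-e',e\rangle+O(\delta)r^2=(\gamma_0+o(1))\eta r^2.$$

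Hence $\|Ad\|\ge(\gamma_0-o(1))\eta r$, and (8) gives the first assertion.

Suppose that $\delta=o(\eta^2)$. Lemma 1(iv) gives $\|A(e'-(1-\kappa)e)\|=o(\eta)r$, so

$$Ad=(\alpha-\alpha^*)(1-\gamma_0)Ae-\gamma_0\eta WAe+o(\eta r).$$

By Lemma 1(i)–(iii), the vectors $Ae/r$ and $WAe/r$ are asymptotically orthonormal. Now (8) and the identity $\alpha^*(1-\gamma_0)=\gamma_0$ give (14). □

We first treat the three algorithms whose iterates stay in $C$.

**Theorem 1.** *Assume (A1)–(A3) and $\delta=o(\eta)$. For each of Algorithms 1, 3 and 4,*

$$\frac{1-o(1)}{\mu}\le\frac{n(\varepsilon)}{\sqrt{N/M}\,\ln(1/\varepsilon)}\le\frac{1+o(1)}{\rho\mu}.$$

**Proof.** Use (9) with $\gamma=0$ and $y=x_n\in C$. By Lemma 4(i), only bounded trial steps matter.

Let $\rho^2\mu\eta\le\alpha=O(1)$. The error in (12) is $o(\alpha)r$, so (13) gives $\|d\|\ge(1-o(1))\min\{\alpha,1\}r$. In particular, $\delta r=o(\|d\|)$. Since $d=e-e'$, Lemma 1(iv) gives $\|Ad\|=(1+o(1))\|d\|$. By (8),

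$$\alpha\|Hd\|/\|d\|=(1+o(1))\alpha/\eta.$$

Therefore

$$(\rho\mu-o(1))\eta\le\alpha_n\le(\mu+o(1))\eta,\qquad e'=y_n-x^*=(1-\alpha_n)e+o(\eta r).$$

We claim that $x_{n+1}-x^*=(1-\alpha_n)e+o(\eta r)$. For Algorithm 3 this has just been shown. For Algorithm 1, Lemmas 1(i) and 2 give

$$x_{n+1}-x^*=\Pi(e-\alpha_ne')+O(\sqrt{\eta\delta})r.$$

The point $e-\alpha_ne'$ is within $O(\eta^2)r$ of $(1-\alpha_n)e\in C-x^*$, which proves the claim. For Algorithm 4, (8) gives $\tau_n=O(\eta^2)$, and the same two lemmas give $x_{n+1}-x^*=(1-\tau_n)e'+O(\eta\sqrt\delta)r$.

So each iteration decreases the logarithm of the error by $\alpha_n+o(\eta)$. Summing proves the theorem. □

We turn to the hybrid algorithm. For $\beta<2$, put

$$\alpha^*=\frac\beta{2-\beta},\qquad\Delta=\inf_{j\ge0}|\sigma\rho^j-\alpha^*|,\qquad\Gamma=\frac{\Delta^2}{\eta^2}+(\alpha^*)^2.$$

Let $c_-$ and $c_+$ be the minimum and maximum of $a+\frac\beta2(1-a)$ over $a\in[\rho\mu,\mu]$. Note that $0<c_-\le c_+<2$.

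**Theorem 2.** *Assume (A1)–(A3) and one of the following:*

*(a) either $\beta\ge2$, or $\beta<2$ and $\liminf\Delta>0$;*

*(b) $2\mu/(1+\mu)<\beta<2$ and $\delta=o(\eta)$;*

*(c) $\beta<2$, $\liminf\Gamma>\mu^2$ and $\delta=o(\eta^2)$.*

*Then Algorithm 2 satisfies $\rho\mu<\alpha_n\|A\|^2\le\mu+o(1)$ for $2\le n\le n(\varepsilon)$, and*

$$\frac{1-o(1)}{c_+}\le\frac{n(\varepsilon)}{(N/M)\ln(1/\varepsilon)}\le\frac{1+o(1)}{c_-}.$$

*In particular, if $\delta=o(\eta)$, these conclusions hold for every $\beta\in[2/3,4)$.*

**Proof.** Write $e_n=y_n-x^*$ and $r_n=\|e_n\|$. Lemma 4(i) and (ii) with $\gamma=0$ give $\alpha_1=o(1)$. Hence, by (12),

$$r_1=(1+o(1))\|x_1-x^*\|. \tag{16}$$

For $2\le n\le n(\varepsilon)$, the line search has the form (9) with $y=y_{n-1}$. By (A3), $\theta_{n-1}\le\bar\theta r^2$. By Lemma 1(ii), $\langle Ae,WAe\rangle=o(r^2)$. Consequently,

$$\gamma=\frac{\tau_{n-1}}{\eta^2}=\frac\beta2\cdot\frac{\|Ae\|^2}{\|Ae\|^2+\eta\langle Ae,WAe\rangle+\eta^2\theta_{n-1}}=\frac\beta2+o(\eta). \tag{17}$$

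So Lemma 4 applies with $\gamma_0=\beta/2$.

By parts (i) and (ii) of that lemma and by (A2), the accepted step is either $o(1)$ or, when $\beta<2$, $\alpha^*+o(1)$. The second possibility is excluded directly under (a). It is excluded by part (iv) under (b), where $\alpha^*>\mu$, and also under (c). Part (iii) therefore gives $\alpha_n\le(\mu+o(1))\eta^2$.

Every step at most $\mu/\|A\|^2$ passes, so $\alpha_n>\rho\mu/\|A\|^2$. Since $\|A\|^2=(1+o(1))\eta^{-2}$, the first assertion follows.

By (11), we now have

$$e_n=\Pi\big((1-\kappa_n)e_{n-1}+\xi_n\big),\qquad c_--o(1)\le\kappa_n/\eta^2\le c_++o(1), \tag{18}$$

where $|\langle\xi_n,v\rangle|\le\varsigma\kappa_nr_{n-1}\|v\|$ on $K$ and $\varsigma=O(\delta)$. Lemma 2 shows that $r_n\le r_{n-1}$.

The one-step error in (12) may be larger than $\kappa_nr_{n-1}$, so we accumulate squared errors instead. Fix $k$, and put $z_k=e_k$ and $z_n=(1-\kappa_n)z_{n-1}$ for $n>k$. Since $\Pi z_n=z_n$, (6) gives

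$$\begin{aligned}\|e_n-z_n\|^2&\le\big\langle(1-\kappa_n)(e_{n-1}-z_{n-1})+\xi_n,\ e_n-z_n\big\rangle\\&\le\tfrac12\|e_{n-1}-z_{n-1}\|^2+\tfrac12\|e_n-z_n\|^2+2\varsigma\kappa_nr_k^2.\end{aligned}$$

As long as $\sum_{j=k+1}^n\kappa_j\le2$, it follows that $\|e_n-z_n\|^2\le8\varsigma r_k^2$. Hence

$$\ln(r_k/r_n)=\sum_{j=k+1}^n\kappa_j+o(1).$$

Divide the indices into consecutive blocks whose $\kappa$-sums lie in $[1,2]$, followed by at most one shorter block. Adding the estimates for the blocks gives

$$\ln(r_1/r_n)=(1+o(1))\sum_{j=2}^n\kappa_j+o(1)\qquad(n\le n(\varepsilon)).$$

Together with (16) and (18), this proves the bounds on $n(\varepsilon)$. The last assertion follows from (a) and (b), because $2\mu/(1+\mu)<2/3$. □

The threshold in (c) is sharp.

**Theorem 3.** *Assume (A1)–(A3), $\delta=o(\eta^2)$, $\beta<2$ and $\limsup\Gamma<\mu^2$. Then Algorithm 2 satisfies*

$$\|y_n-x^*\|=\big(1-\tfrac\beta2+o(1)\big)\|y_{n-1}-x^*\|\qquad(2\le n\le n(\varepsilon)).$$

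*Consequently, $n(\varepsilon)=\Theta(\ln(1/\varepsilon))$.*

**Proof.** Equations (16) and (17) hold as before. The grid point nearest to $\alpha^*$ equals $\alpha^*+O(\eta)$, and it passes by (14). Any larger grid point is at least $1/\rho$ times as large, so it fails by Lemma 4(i) and (ii). Thus $\alpha_n=\alpha^*+O(\eta)$ and $\kappa=\beta/2+o(1)$. Now (12) gives the result. □

For example, the hypothesis on $\Gamma$ holds when $\beta<2\mu/(1+\mu)$ and $\sigma=\beta/(2-\beta)$.

## 4. Application to Compressed Sensing

Let $x^*$ have $m\ge1$ nonzero entries, and let

$$C=\{x:\|x\|_1\le\|x^*\|_1\}.$$

Then $\omega^2=O(m\ln(eN/m))$ [16]. For instance, if $m$ is fixed and $M=\lceil N^{3/4}\rceil$, then $\delta=o(\eta^2)$. Theorems 1, 2 and 3 then give dimension factors $N^{1/8}$, $N^{1/4}$ and $1$, respectively.

Theorem 2(a) needs only $M=o(N)$ and $m\ln(eN/m)=o(M)$, whereas Theorem 1 needs a narrower cone. We now show that the slowdown persists throughout the larger range.

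**Theorem 4.** *For the above $\ell_1$ ball, assume $M=o(N)$, $m\ln(eN/m)=o(M)$, (A2) and (A3). Then Algorithm 3 satisfies*

$$n(\varepsilon)=O\Big(\sqrt{N/M}\,\ln(N/M)\ln(1/\varepsilon)\Big).$$

*Under condition (a) of Theorem 2, Algorithm 2 therefore needs $\Omega\big(\sqrt{N/M}/\ln(N/M)\big)$ times as many iterations.*

**Proof.** Put $L=\ln(N/M)$, so that $L\to\infty$ and $L=o(M)$. The letter $c$ denotes positive constants independent of $N$. We need two further properties of $A$, each holding with probability tending to one.

First, a union bound shows that all submatrices with $\lfloor M/L\rfloor$ columns have norm $O(1)$. Splitting a vector into blocks of this size, in decreasing order of magnitude, gives

$$\|Av\|=O\big(\|v\|+\sqrt{L/M}\,\|v\|_1\big)\qquad(v\in\mathbb R^N). \tag{19}$$

Second, for $\zeta\in\mathbb R^M$ and $u\ge0$, let $k(u)=\#\{i:|(A^*\zeta)_i|>u\}$. There is a constant $c_0$ such that, for all $\zeta$ and $u$,

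$$k(u)\ge c_0ML\quad\Longrightarrow\quad\sum_i\big(|(A^*\zeta)_i|-u\big)_+^2\ge\frac{c\,k(u)}{ML}\|\zeta\|^2. \tag{20}$$

To prove this, scale so that $\|\zeta\|=\sqrt M$, and let $p(u)=\mathbb P(|\mathcal N(0,1)|>u)$. Half-spaces in $\mathbb R^M$ have VC dimension $M+1$. The relative deviation inequalities of Vapnik and Chervonenkis [17, Theorem 5.1], applied to the columns of $A$, give

$$\tfrac12Np(u)-O(ML)\le k(u)\le2Np(u)+O(ML),$$

uniformly in $\zeta$ and $u$.

If $k(u)\ge c_0ML$ and $c_0$ is large, then $Np(u)\ge k(u)/4\ge M$. Hence $u\le\sqrt{2L}$. The Gaussian hazard rate at $u$ is at most $u+1$, so $p(u+L^{-1/2})\ge e^{-4}p(u)$. For large $c_0$, we conclude that $k(u+L^{-1/2})\ge c\,k(u)$, which proves (20).

Now let $x=x_n$, $e=x-x^*$, $g=\nabla f(x)$ and $\alpha=\alpha_n$. The point $y_n$ minimizes

$$\phi(z)=\langle g,z-x\rangle+\frac{\|z-x\|^2}{2\alpha}$$

over $C$. The test (3) gives $\alpha\|A(x-y_n)\|^2\le\|x-y_n\|^2$, and hence

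$$f(y_n)-f(x)\le\phi(y_n)\le\phi(z)\qquad(z\in C). \tag{21}$$

Taking $z=x-\min\{\alpha,1\}e$ and using Lemma 1(i), we get

$$f(x)-f(y_n)\ge\tfrac12\min\{\alpha,1\}f(x). \tag{22}$$

We claim that

$$f(x)-f(y_n)\ge c\,(\eta/L)f(x). \tag{23}$$

If $\alpha=\sigma$, this follows from (22). Otherwise, the step $\alpha'=\alpha/\rho$ was rejected. Write $y'=P_C(x-\alpha'g)$ and $d=x-y'$. The point $y'$ is obtained from $x-\alpha'g$ by soft thresholding at some level $\alpha'u\ge0$. Put $J=\{i:|g_i|>u\}$ and $k=|J|$.

If $u=0$, then $d$ is supported on $J$. If $u>0$, then $\|y'\|_1\ge\|x\|_1$, and $y'_i$ lies between $0$ and $x_i$ for $i\notin J$. In that case,

$$\|d_{J^c}\|_1=\|x_{J^c}\|_1-\|y'_{J^c}\|_1\le\|y'_J\|_1-\|x_J\|_1\le\|d_J\|_1.$$

In both cases, $\|d\|_1\le2\sqrt k\|d\|$. Since $\alpha'$ was rejected, (8) and (19) give

$$\alpha'\ge\frac{c\,\eta}{1+\sqrt{kL/M}}. \tag{24}$$

If $k<c_0ML$, then (22) and (24) give (23).

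If $k\ge c_0ML$, take $z=x-\rho d$ in (21). The projection inequality gives $\langle g,d\rangle\ge\|d\|^2/\alpha'$, and soft thresholding gives $|d_i|\ge\alpha'(|g_i|-u)_+$. By (20) with $\zeta=Ae$, and by (24),

$$f(x)-f(y_n)\ge\frac{\rho\|d\|^2}{2\alpha'}\ge\frac{c\,\alpha'k}{ML}f(x)\ge\frac{c\,\eta\sqrt{k/M}}{L^{3/2}}f(x)\ge\frac{c\,\eta}Lf(x).$$

This proves (23). Since $f(x)=(\frac12+o(1))\|x-x^*\|^2$ on $C$, the bound on $n(\varepsilon)$ follows. The last assertion follows from Theorem 2(a). □

## 5. Comparative Analysis

Table 1 summarizes the results.

**Table 1.** Order of $n(\varepsilon)/\ln(1/\varepsilon)$ under (A1)–(A3).

| Method | Further assumptions | Order |
|---|---|---|
| Algorithms 1, 3 and 4 | $\delta=o(\eta)$ | $\sqrt{N/M}$ |
| Algorithm 3 | $\ell_1$ ball, $m\ln(eN/m)=o(M)$ | at most $\sqrt{N/M}\ln(N/M)$ |
| Algorithm 2 | (a), (b) or (c) of Theorem 2 | $N/M$ |
| Algorithm 2 | $\delta=o(\eta^2)$, $\beta<2$, $\limsup\Gamma<\mu^2$ | $1$ |

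In the slow case, $c_-$ and $c_+$ increase with $\beta$ and do not involve $\sigma$. The experiments in [7] show similar trends. They use $N/M=2$ and half-space relaxations, so their ranking of the algorithms does not conflict with ours.

The factor $\sqrt{N/M}$ is specific to the test (3). For $x\in C$ and fixed $\alpha\le1$, Lemmas 1 and 3 give $d=\alpha e+o(r)$ and $\|Ad\|=(1+o(1))\|d\|$. The classical backtracking test $\alpha\|Ad\|^2\le\mu\|d\|^2$ therefore accepts every fixed $\alpha<\mu$, in agreement with [9,10].

Finally, the slowdown also occurs for the half-space algorithms exactly as stated in [6,7].

**Proposition 1.** *Let $\beta_n\equiv\beta\in(0,4)$, $\mu\in(0,1/2)$, $\rho,\theta_n\in(0,1)$, $\varepsilon\in(0,1/2]$ and $0<\eta\le\beta/24$. There are an SFP in $\mathbb R^2$, a starting point and a value of $\sigma$ with the following property. To reduce the distance from $y_n$ to the solution set to $\varepsilon$ times the initial distance, Algorithm 1 needs at most $\lceil2\ln(1/\varepsilon)/(\mu\eta)\rceil$ iterations, while Algorithm 2 needs at least $\ln(1/\varepsilon)/(4\eta^2)$.*

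**Proof.** Let $Ax=\langle a,x\rangle$, where $a=(\eta,-\sqrt{1-\eta^2})$. Take

$$C=\{x:x^{(2)}\le0\},\qquad Q=(-\infty,0].$$

These sets are defined by affine inequalities, so their half-space relaxations are $C_n=C$ and $Q_n=Q$. We have $\nabla f(x)=(Ax)_+a$. For $R>0$, the point $(R,0)$ is at distance $R$ from the solution set. Choose $\sigma=\mu/\eta$ and $x_1=(1/(\varepsilon\eta),0)$.

From $x=(R,0)$, the step $\sigma$ passes with equality and gives $y=((1-\mu\eta)R,0)$. Algorithm 1 therefore multiplies $R$ by $1-\mu\eta(1-\mu\eta)\le1-\mu\eta/2$ in each iteration. This proves the first bound.

For Algorithm 2, suppose that $y_n=(R,0)$ with $\eta R\ge1$, which holds until the target is reached. Then $\gamma:=\tau_n\in[\beta/4,2)$ and $x_{n+1}=y_n-\gamma\eta Ra$. A trial step $\alpha\le\sigma$ gives the point $((1-\kappa)R,0)$, where

$$\kappa=\eta^2\big(\gamma+\alpha(1-\gamma)_+\big).$$

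If $\gamma\ge1$, then $\kappa\le2\eta^2$. If $\gamma<1$, then $\kappa\le2\eta$, and the test (3) implies

$$\alpha(\gamma-2\eta)\le\mu(\alpha\eta+\gamma).$$

Since $3\eta\le\gamma/2$, this forces $\alpha\le1$, so $\kappa\le\eta^2$.

Reaching the target thus requires $(1-\mu\eta)(1-2\eta^2)^{n-1}\le\varepsilon$. As $\eta<1/6$ and $\varepsilon\le1/2$, we obtain

$$n\ge\frac{\ln(1/\varepsilon)-\eta}{3\eta^2}\ge\frac{\ln(1/\varepsilon)}{4\eta^2}.\qquad\square$$

## 6. Conclusions

A step that never increases the distance to a solution can still slow an algorithm by an unbounded factor, because it changes what the next line search measures. For noiseless Gaussian recovery with exact projections, under the assumptions of Theorems 1 and 2, the self-adaptive step turns a dimension factor $\sqrt{N/M}$ into $N/M$. Projecting that step onto $C$ removes the loss. For narrower cones and small $\beta$, a sharp resonance condition makes the hybrid algorithm converge at a dimension-free rate.

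We have not treated noisy data, the borderline case $\Gamma\to\mu^2$, or the half-space relaxation of the $\ell_1$ ball. We also do not know whether the logarithm in Theorem 4 is necessary.

## References

1. Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **1994**, *8*, 221–239.
2. Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.* **2002**, *18*, 441–453.
3. Yang, Q. The relaxed CQ algorithm solving the split feasibility problem. *Inverse Probl.* **2004**, *20*, 1261–1266.
4. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
5. Khobotov, E.N. Modification of the extra-gradient method for solving variational inequalities and certain optimization problems. *USSR Comput. Math. Math. Phys.* **1987**, *27*, 120–127.
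6. Qu, B.; Xiu, N. A note on the CQ algorithm for the split feasibility problem. *Inverse Probl.* **2005**, *21*, 1655–1665.
7. Suantai, S.; Kesornprom, S.; Cholamjiak, P. A new hybrid CQ algorithm for the split feasibility problem in Hilbert spaces and its applications to compressed sensing. *Mathematics* **2019**, *7*, 789.
8. Bello Cruz, J.Y.; Nghia, T.T.A. On the convergence of the forward–backward splitting method with linesearches. *Optim. Methods Softw.* **2016**, *31*, 1209–1238.
9. Oymak, S.; Recht, B.; Soltanolkotabi, M. Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inf. Theory* **2018**, *64*, 4129–4158.
10. Agarwal, A.; Negahban, S.; Wainwright, M.J. Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Stat.* **2012**, *40*, 2452–2482.
11. Qiao, T.; Maros, M. Sparse Polyak: An adaptive step size rule for high-dimensional M-estimation. *arXiv* **2025**, arXiv:2509.09802.
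12. Davis, D.; Drusvyatskiy, D.; Jiang, L. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. *arXiv* **2024**, arXiv:2409.19791.
13. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press: Cambridge, UK, 2018.
14. Schechtman, G. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.* **2006**, *200*, 125–135.
15. Bai, Z.D.; Yin, Y.Q. Convergence to the semicircle law. *Ann. Probab.* **1988**, *16*, 863–875.
16. Chandrasekaran, V.; Recht, B.; Parrilo, P.A.; Willsky, A.S. The convex geometry of linear inverse problems. *Found. Comput. Math.* **2012**, *12*, 805–849.
17. Boucheron, S.; Bousquet, O.; Lugosi, G. Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* **2005**, *9*, 323–375.
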